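\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Tradeoffs between Sampling, Memory and Time in the Exact Reconstruction of Stable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, So and Ye gave an adaptive algorithm for reconstructing an $n\times n$ matrix of rank $r$ whose rank survives the deletion of any $k$ columns. They asked how sampling trades off against computation. We answer this question for exact algorithms that have a write--only output and pay for every inspection of an entry, including repeated ones. In real arithmetic with memory for $S$ numbers, at least $n^2r^2/(r^2+S)-(r^2+S)$ inspections are needed. Over a finite field $\F_p$ with $\log_pn=o(r)$, the same bound holds for unrestricted computation, up to a factor $1-o(1)$ in the first term. The fraction $r^2/(r^2+S)$ is asymptotically attained when $S\ge r$, $S\to\infty$ and $(r^2+S)^2\log n=o(k)$. We also show that in real arithmetic, inspecting even $99\%$ of the entries leaves the runtime exponent at least that of multiplying an $n\times r$ matrix by an $r\times n$ matrix. Finally, when $r$ and $k$ are powers of $n$, we determine which exponents of sampling, memory and time can be achieved simultaneously in real arithmetic with a sampling exponent below two. The optimal time is expressed through the exponents of rectangular matrix multiplication.
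\end{abstract}

\smallskip
{\bf MSC2020 Subject Classification:} 15A83, 68Q17, 68W20

\section{Introduction}
A matrix of low rank is highly redundant, so an algorithm that has to produce all of its entries can inspect some of them and infer the others. Such an algorithm spends three resources:
\begin{itemize}
\item {\bf Inspections.} Each one stands for a measurement, a remote access or a function evaluation.
\item {\bf Memory.} An observation is useful only while something about it is remembered. After that, it has to be made again.
\item {\bf Time.} An entry that is not inspected has to be computed.
\end{itemize}
Copying an $n\times n$ matrix takes $n^2$ inspections, constant memory and no arithmetic. At the other extreme is the randomized basis pursuit (RBP) algorithm of Zhu, So and Ye \cite{ZSY}. On a matrix of rank $r$ whose rank survives the deletion of any $k$ columns, it makes $O((k+1)^{-1}n^2r\log n)$ inspections. However, it stores on the order of $nr$ numbers and spends on the order of $n^2r$ operations filling in the matrix. In their conclusion, the authors of \cite{ZSY} ask about the tradeoff between sampling and computational complexity.

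A simple scheme suggests what to expect. Suppose that we can store $S=hr$ numbers. Cut the matrix into blocks of $h+r$ rows. In each block, $h$ of the rows are linear combinations of the other $r$, and the coefficients just fit in memory. Once they are known, we can sweep through the columns, inspecting $r$ entries for every $h+r$ that we write. If we ignore the cost of learning the coefficients, then the number of inspections per entry is:
$$ \frac{r}{r+h}=\frac{r^2}{r^2+S}. $$
Can a different order of the entries, or a cleverer encoding of the past, do better? And if we are willing to inspect far more entries than necessary, can we compute the rest faster? Neither question is settled by counting degrees of freedom, since the algorithm may see many times more numbers than are needed to determine the matrix.

\subsection{Related Work}
Work on adaptive reconstruction after \cite{ZSY} has concentrated on sampling. Krishnamurthy and Singh \cite{KS} use $O(\mu nr\log^2r)$ inspections when the column space has coherence $\mu$, and Balcan and Zhang \cite{BZ} remove one logarithm. Ramazanli and P\'oczos \cite{RP} use a parameter equivalent to $k$ and obtain $r(2n-r)+O((k+1)^{-1}n^2\log(r/\delta))$ inspections with failure probability $\delta$. All of these algorithms store a basis of the column space. For uniformly sampled entries, Kelner et al.~\cite{KLLST} give fast approximate algorithms. The lower bounds that we know of for resources other than samples concern adversarially chosen entries \cite{HMRW} or rounds of adaptivity \cite{KW}. We are not aware of earlier memory or time lower bounds for the problem of \cite{ZSY}, apart from the size of the output.

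The closest results in complexity theory are the time--space tradeoffs of Abrahamson \cite{Abr} for matrix products, which rest on the method of Borodin and Cook \cite{BC} (see also \cite{BKW}), and the reductions from matrix multiplication of B\"urgisser, Karpinski and Lickteig \cite{BKL}. In a matrix product, the algorithm reads the {\it factors}, and the tradeoffs of \cite{Abr} hold up to constant factors. Here the algorithm may read entries of the {\it answer}, and we seek the leading constant.

Several of our tools are borrowed. We cut a computation into segments as in \cite{BC,Abr}. We measure information by the rank of a Jacobian, as Abelson \cite{Abe} did; the Jacobian in question is that of the completion matroid \cite{KTT}. We pass to second--order terms following Strassen \cite{St}. The reduction of a space of matrices to a Young diagram is a standard argument, applied to matrix multiplication by Landsberg and Micha\l ek \cite{LM}. Our algorithms combine RBP with Wiedemann's solver \cite{Wi}, Freivalds' test \cite{Fr} and Clarkson's sampling argument \cite{Cl}.

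\subsection{Our Contribution}
Throughout, the output is write--only and repeated inspections are charged. Our contribution has three parts.
\begin{enumerate}
\item {\it The block scheme is asymptotically optimal.} In exact real arithmetic, almost every matrix of rank $r$ requires
$$ \frac{n^2r^2}{r^2+S}-(r^2+S) $$
inspections (Theorem \ref{thm:mem}). Over $\F_p$ with $\log_pn=o(r)$, essentially the same bound holds with no restriction on the computation (Theorem \ref{thm:finite}). A blockwise version of RBP matches the leading constant when $S\ge r$, $S\to\infty$ and $(r^2+S)^2\log n=o(k)$ (Theorem \ref{thm:sharp}). In particular, for $r=o(n/\log n)$, any real--arithmetic algorithm that meets the $O(nr\log n)$ sampling bound of \cite{ZSY} needs memory $\Omega(nr/\log n)$.

\item {\it Oversampling does not lower the runtime exponent.} In real arithmetic, suppose that at most $(1-\Omega(1))n^2$ inspections are made and that $S\le n^2$. Then the runtime exponent is at least that of performing $n^2/S$ separate products of a $\sqrt S\times r$ matrix with an $r\times\sqrt S$ matrix (Theorem \ref{thm:time}). If only a rank factorization is wanted, then a similar bound holds however many entries are inspected (Theorem \ref{thm:factor}).

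\item {\it One algorithm meets all the bounds.} Let $r$ and $k$ be of order $n^\rho$ and $n^\kappa$, with $\rho<1$, and let $q<2$ and $\sigma\le2$. In real arithmetic, the exponents $q,\sigma,\tau$ of sampling, memory and time are simultaneously achievable if and only if:
$$ q\ge\max\{1+\rho,\ 2-\kappa,\ 2+2\rho-\sigma\},\qquad \tau\ge2-\sigma+\omega(\sigma/2,\rho,\sigma/2), $$
where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication (Theorem \ref{thm:region}).
\end{enumerate}
No hardness conjecture is used. The function $\omega(\cdot,\cdot,\cdot)$ is not fully known, however. If the exponent of square matrix multiplication is two, then our time bounds have the same exponent as the size of the output. The memory bounds are unaffected by this issue.

\subsection{Outline of the Paper}
Section \ref{sec:model} defines the inputs and the machines. Section \ref{sec:mem} treats memory, and Section \ref{sec:time} treats time. Section \ref{sec:alg} gives the algorithm that attains all three exponents, and Section \ref{sec:concl} lists what remains open.

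\section{Stable Matrices and Models of Computation}\label{sec:model}
\begin{defn}
Let $\cA(n,r,k)$ be the set of $n\times n$ matrices of rank $r\ge1$ that still have rank $r$ after any $k$ columns are deleted. In the terminology of \cite{ZSY}, these are the rank $r$ matrices that are $k'$--stable for some $k'\ge k$.
\end{defn}
The parameters $n,r,k$ are known to the algorithm. We write $A_{IJ}$ for a sub--matrix of $A$, with a colon standing for all rows or all columns. Stability enters our algorithms through one observation, valid over any field.
\begin{prop}\label{prop:res}
Let $A\in\cA(n,r,k)$, and let $A_{IJ}$ be non--singular (possibly empty). The residual $A_{i:}-A_{iJ}A_{IJ}^{-1}A_{I:}$ is zero if row $i$ is spanned by the rows in $I$. Otherwise, it has at least $k+1$ non--zero entries.
\end{prop}
\begin{proof}
If $A_{i:}=c^TA_{I:}$, then $c^T=A_{iJ}A_{IJ}^{-1}$. Otherwise, the residual is a non--zero vector in the row space, and deleting the columns in its support lowers the rank.
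\end{proof}

\subsection{The Machines}
A {\it real machine with memory $S$} has $S\ge1$ real registers, initially zero. Each of its steps is one of the following:
\begin{enumerate}
\item An {\it inspection} copies an entry of $A$ into a register.
\item An {\it operation} stores $\phi(a,b)$ in a register, where $a,b$ are contents of registers. Here, $\phi$ belongs to a fixed countable family of real--analytic functions on open subsets of $\R^2$. The family may include constants, copying, the four arithmetic operations and square roots of positive numbers.
\item A {\it write} sends a register to a position of the output. Each position is written once and cannot be read back.
\end{enumerate}
A {\it run} is a finite sequence of such instructions. In the lower bounds, the choice of the run is free and may depend arbitrarily on $A$ and on random coins. Thus, branching, adaptivity and index manipulation cost nothing. Our algorithms, on the other hand, use only arithmetic, comparisons and random integers, and we charge them for all bookkeeping.

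We parametrize the inputs as $A=XY$, where $X\in\R^{n\times r}$ and $Y\in\R^{r\times n}$. A run is {\it correct} on $A$ if it writes $A$ or, when a factorization is requested, if it writes $U\in\R^{n\times r}$ and $V\in\R^{r\times n}$ with $UV=A$.
\begin{prop}\label{prop:gen}
Almost every pair $(X,Y)$ has the following properties. Any $r$ rows of $X$, and any $r$ columns of $Y$, are linearly independent. Moreover, every run that is correct on $XY$ is correct on $X'Y'$ for all $(X',Y')$ in some neighborhood of $(X,Y)$.
\end{prop}
\begin{proof}
The first property fails only on the zero sets of finitely many non--zero polynomials. For the second, fix a run. The pairs on which all its operations are defined form an open set, and every computed value is analytic there. On each of the countably many components of this set, the equations that express correctness hold either identically or on a null set. Discard these null sets for each of the countably many runs.
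\end{proof}
We call the product of such a pair {\it generic}. Generic matrices are maximally stable, so they belong to $\cA(n,r,k)$ for every $k\le n-r$.

Over the field $\F_p$ with $p$ elements, we need not restrict the operations at all. A {\it finite machine with memory $S$} is a layered branching program with at most $p^S$ states in each layer. Each state writes some values to some positions, and then either halts or inspects one entry. The answer determines the state in the next layer. A randomized machine is a probability distribution over such programs.

\subsection{Rectangular Matrix Multiplication}
Let $\langle a,b,c\rangle$ denote the multiplication of a real $a\times b$ matrix by a real $b\times c$ matrix. Let $\omega(x,y,z)$ be the infimum of all $\tau$ such that $\langle\lceil n^x\rceil,\lceil n^y\rceil,\lceil n^z\rceil\rangle$ has a bilinear algorithm with $O(n^\tau)$ products, and let $\omega=\omega(1,1,1)$. This function is symmetric, non--decreasing, positively homogeneous and subadditive, and $\omega(1,0,0)=1$ \cite{LR}. In particular, it is continuous. For real $a,b,c\ge1$, define:
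$$ M(a,b,c)=\exp\omega(\ln a,\ln b,\ln c). $$
The properties just listed give, for $t\ge1$:
\begin{equation}\label{eq:M}
M(ta,b,c)\le t\,M(a,b,c),\qquad M(a,b,c)\ge M(\sqrt{ac},b,\sqrt{ac}).
\end{equation}
We use three standard facts, in which $\eta>0$ is an arbitrary constant.
\begin{itemize}
\item[(F1)] If $\langle a,b,c\rangle$ has border rank at most $t$, then $M(a,b,c)\le t$. This is Bini's theorem \cite{Bi}; see also \cite[Chapter 15]{BCS}.
\item[(F2)] For fixed $x\ge y\ge0$, the product $\langle\lceil n^x\rceil,\lceil n^y\rceil,\lceil n^x\rceil\rangle$ takes $O(n^{\omega(x,y,x)+\eta})$ steps and $O(n^{2x+\eta})$ memory. One applies a fixed bilinear algorithm recursively, depth first. The analogous time bound holds for every shape.
\item[(F3)] Given an $O(r)\times O(r)$ matrix, one can find a maximal non--singular sub--matrix and its inverse in $O(r^{\omega+\eta})$ steps and $O(r^2)$ memory \cite{JPS}.
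\end{itemize}

\section{The Tradeoff between Sampling and Memory}\label{sec:mem}
Our first two theorems give the lower bound in the two models.
\begin{thm}\label{thm:mem}
If a run of a real machine with memory $S$ writes a generic $n\times n$ matrix of rank $r$ and makes $Q$ inspections, then:
$$ Q\ge\max\left\{r(2n-r),\ \frac{n^2r^2}{r^2+S}-(r^2+S)\right\}. $$
\end{thm}
\begin{thm}\label{thm:finite}
Suppose that $\epsilon=\sqrt{2r^{-1}\log_pn}<1/4$. Let $X\in\F_p^{n\times r}$ and $Y\in\F_p^{r\times n}$ be independent and uniform. For every randomized finite machine with memory $S$, the probability that it writes $XY$ using fewer than
$$ (1-4\epsilon)\frac{n^2r^2}{r^2+S}-(r^2+S) $$
inspections is $O(1/n)$.
\end{thm}
The term $r(2n-r)$ is the familiar count of degrees of freedom \cite{ZSY}. The main point in both proofs is that no set of $a^2$ entries has fewer degrees of freedom than an $a\times a$ block. To show this, we view a set of positions as the edges of a bipartite graph on the rows and the columns.
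\begin{prop}\label{prop:order}
The vertices of any bipartite graph with $e$ edges can be ordered so that:
$$ \sum_v\min\{r,d_v\}\ge2r\sqrt e-r^2, $$
where $d_v$ is the number of neighbors of $v$ that precede $v$.
\end{prop}
\begin{proof}
We may assume that $e\ge1$. Repeatedly delete a vertex of minimum degree, and reverse the order of deletion. The subgraph induced by $v$ and its predecessors has minimum degree $d_v$. Counting the edges at the neighbors of $v$, we see that it has at least $d_v^2$ edges. Now number the edges $1,\ldots,e$ in the order of their later endpoints. The $d_v$ edges whose later endpoint is $v$ then have numbers larger than $d_v^2-d_v$.

For $j\ge1$, let $\delta(x)=j$ on the $2j$ integers $x$ with $j^2-j<x\le j^2+j$. We have shown that $d_v\le\delta(x)$ whenever $v$ is the later endpoint of edge $x$. Spreading the quantity $\min\{r,d_v\}$ evenly over those edges, we obtain:
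$$ \sum_v\min\{r,d_v\}\ge\sum_{x=1}^e\min\left\{1,\frac r{\delta(x)}\right\}\ge r\sum_{x=1}^e\frac1{\delta(x)}-\sum_{j=1}^{r-1}2j\left(\frac rj-1\right). $$
The last sum equals $r(r-1)$. Moreover, with $d=\delta(e)$, we have:
$$ \sum_{x=1}^e\frac1{\delta(x)}=2(d-1)+\frac{e-d^2+d}d=d+\frac ed-1\ge2\sqrt e-1. $$
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mem}]
Let $E$ be a set of positions, and order the vertices as in Proposition \ref{prop:order}. Attach to each vertex the corresponding row of $X$ or column of $Y$, so that each entry of $XY$ is the inner product of the vectors at its endpoints. Group the entries in $E$ by their later endpoints. The Jacobian of $(X,Y)\mapsto(XY)_E$ is then block triangular. Its diagonal block at $v$ consists of the vectors of the $d_v$ earlier neighbors of $v$, and so has rank $\min\{r,d_v\}$. Hence, the Jacobian has rank at least $2r\sqrt{|E|}-r^2$.

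Suppose that a segment of the run makes at most $L$ inspections and writes the positions in $E$. By Proposition \ref{prop:gen}, near the given pair, $(XY)_E$ is an analytic function of the $S$ register contents at the start of the segment and of the inspected values. These are in turn analytic in $(X,Y)$. The chain rule gives:
\begin{equation}\label{eq:seg}
2r\sqrt{|E|}-r^2\le S+L.
\end{equation}
For the whole run, the initial registers are constant, so $S$ can be omitted. This yields $Q\ge2rn-r^2$. Next, take $L=r^2+S$, and cut the run into at most $Q/L+1$ segments with at most $L$ inspections each. By (\ref{eq:seg}), each segment writes at most $L^2/r^2$ entries. Therefore $n^2\le(Q/L+1)L^2/r^2$, which is the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
It suffices to treat a deterministic machine. Let $\mathcal G$ be the event that for every $j\le r$, any $j$ rows of $X$ and any $j$ columns of $Y$ have rank at least $(1-\epsilon)j$. If $j$ given vectors violate this, then some $d=\lfloor\epsilon j\rfloor+1$ of them lie in the span of the other $j-d$. Since $d\ge\epsilon j$ and $r-j+d\ge\epsilon r$, this has probability at most:
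$$ 2^jp^{-d(r-j+d)}\le2^jp^{-\epsilon^2rj}=(2/n^2)^j. $$
Thus, $\mathcal G$ fails with probability at most $2\sum_{j\ge1}(2/n)^j=O(1/n)$.

Fix a set $E$ of positions and values $z\in\F_p^E$. Reveal the vectors at the vertices in the order of Proposition \ref{prop:order}. For $\mathcal G$ and $(XY)_E=z$ to hold together, the vector at each $v$ must solve a linear system that is determined by the earlier vectors and has rank at least $(1-\epsilon)\min\{r,d_v\}$. Multiplying the conditional probabilities, we get:
\begin{equation}\label{eq:prob}
\Pr\big(\mathcal G\mbox{ and }(XY)_E=z\big)\le p^{-(1-\epsilon)(2r\sqrt{|E|}-r^2)}.
\end{equation}

Now let $L=r^2+S$, and cut the program into segments of $L$ layers. Only runs with fewer than $n^2$ inspections matter, so we consider at most $n^2$ segments. What a segment writes is determined by its index, its first state and at most $L$ answers. This leaves at most $n^2p^{S+L}$ possible pairs $(E,z)$. By (\ref{eq:prob}) and the union bound, except with probability $O(1/n)$, every one of these pairs that agrees with $XY$ satisfies:
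$$ (1-\epsilon)(2r\sqrt{|E|}-r^2)\le S+L+3\log_pn. $$
Since $3\log_pn=3\epsilon^2r/2\le2\epsilon L$, this implies that:
$$ |E|\le\left(\frac{1+\epsilon}{1-\epsilon}\right)^2\frac{L^2}{r^2}\le\frac{L^2}{(1-4\epsilon)r^2}. $$
A correct run with $Q$ inspections writes $n^2$ entries in at most $Q/L+1$ segments, and the theorem follows.
\end{proof}

\subsection{A Matching Algorithm}
To realize the scheme from the Introduction, we must learn the coefficients of a block, possibly without room for even one $r\times r$ matrix. The following form of Wiedemann's method \cite{Wi} makes this possible.
\begin{prop}\label{prop:solve}
Over any field, a non--singular system $Kx=y$ of order at most $r$ can be solved with $O(r)$ stored field elements and $O(r^4)$ inspections of $K$.
\end{prop}
\begin{proof}
Start from $x=0$, and maintain the residual $z=y-Kx$. For each coordinate $i$ in turn, compute the minimal polynomial $f$ of the sequence $(e_i^TK^jz)_{j\ge0}$ from its first $2r$ terms by the Berlekamp--Massey algorithm. Since $f$ divides the characteristic polynomial of $K$, we may scale it so that $f(t)=1-tg(t)$. Add $g(K)z$ to $x$, which replaces $z$ by $f(K)z$. Now $e_i^TK^jz=0$ for all $j$, and later updates preserve this. Hence, $z=0$ at the end. In total, there are $O(r^2)$ matrix--vector products.
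\end{proof}
From now on, let $\ell=\lceil4n\ln n/(k+1)\rceil$. Note that $\ell$ independent uniform columns miss a given set of $k+1$ columns with probability at most $n^{-4}$.

\medskip
\noindent{\underline{\sc Blockwise RBP Algorithm}}

\smallskip
\noindent\underline{Input}: A matrix $A\in\cA(n,r,k)$ and an integer $h\ge1$.

\smallskip
\noindent For each block $B$ of $h+r$ consecutive rows (the last may be smaller):
\begin{enumerate}
\item \underline{Basis Pursuit Step}: Set $I=J=\emptyset$, and repeat the following $r\ell$ times. Draw a uniform column $j$ and solve $A_{IJ}x=A_{Ij}$. If some $i\in B$ has $A_{ij}\ne A_{iJ}x$, then add one such $i$ to $I$ and add $j$ to $J$.
\item \underline{Coefficients}: Compute and store $A_{iJ}A_{IJ}^{-1}$ for the first $h$ rows $i$ of $B\setminus I$, or for all of them if there are fewer.
\item \underline{Reconstruction}: In each column, inspect the other rows of $B$. They include $I$, and there are at most $r$ of them. Infer the remaining entries, and write this column of the block.
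\end{enumerate}

\begin{thm}\label{thm:sharp}
Let $n\to\infty$. Suppose that $S\ge r$, $S\to\infty$, $k\le n/10$ and $(r^2+S)^2\log n=o(k)$. Consider real machines, or finite machines over $\F_p$ with $\log_pn=o(r)$. Then, the least number of inspections with which a machine with memory $S$ can reconstruct each matrix in $\cA(n,r,k)$ with probability at least $2/3$ is:
$$ (1+o(1))\,\frac{r^2}{r^2+S}\,n^2. $$
\end{thm}
\begin{proof}
Over $\R$, the lower bound is Theorem \ref{thm:mem}. Over $\F_p$, it follows from Theorem \ref{thm:finite} once we check that $XY\in\cA(n,r,k)$ with probability $1-o(1)$. Since $r=o(n)$, the matrix $X$ has rank $r$ with probability $1-o(1)$. Also, the probability that $c^TY$ has at most $k$ non--zero entries for some $c\ne0$ is at most $p^r\binom nkp^{k-n}\le p^{r+n/2-9n/10}=o(1)$.

For the upper bound, run the blockwise algorithm, solving all systems by Proposition \ref{prop:solve}. Step 1 keeps $A_{IJ}$ non--singular, because it only adds pivots with a non--zero residual. By Proposition \ref{prop:res}, as long as the rows in $I$ do not span the block, $\ell$ further draws enlarge $I$ except with probability $n^{-4}$. At most $r$ enlargements are possible, so all blocks are correct with probability at least $1-n^{-2}$.

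The algorithm stores $hr+O(r)$ field elements and $O(r)$ indices. An index takes memory $\nu=1$ over $\R$, and $\nu=\lceil\log_pn\rceil$ over $\F_p$. Our hypotheses give $r\nu=o(r^2+S)$. Let $h$ be as large as the memory permits, so that $r(h+r)=(1-o(1))(r^2+S)$. The number of inspections is at most:
$$ \left\lceil\frac n{h+r}\right\rceil\Big(nr+O(r^5\ell+hr^2\ell+hr^4)\Big). $$
Since $hr\le S$, the error term divided by $nr$ is $O((r^4+S)k^{-1}\log n+Sr^2/n)=o(1)$. Also, $h+r=o(n)$. This gives the required bound. Finally, if even $h=1$ does not fit, then $S=O(r\nu)$, so that $r^2/(r^2+S)\to1$, and it suffices to copy the matrix.
\end{proof}
The condition $k\le n/10$ is used only for the lower bound.

\section{The Tradeoff between Sampling and Time}\label{sec:time}
In the rest of the paper we work over $\R$. One could try to turn a reconstruction algorithm into a multiplication algorithm by computing each inspected entry of $XY$ directly. That costs $Qr$ operations, so it proves nothing once $Qr$ exceeds the cost of multiplying. The next theorem has no such loss.
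\begin{thm}\label{thm:time}
Suppose that a run of a real machine with memory $S$ (possibly infinite) writes a generic $n\times n$ matrix of rank $r$ and makes $n^2-u$ inspections, where $u\ge1$. Let $s=\min\{S,u\}$. Then, the number $T$ of its non--affine operations satisfies:
$$ T\ge\frac us\cdot\frac{M(\sqrt s,r,\sqrt s)}{6(1+\ln s)}. $$
\end{thm}
For instance, with at most $0.99n^2$ inspections and unlimited memory, (\ref{eq:M}) gives $T=\Omega(M(n,r,n)/\log n)$. In that case it suffices to count {\it distinct} entries, since repeated inspections can be replaced by copying.

The proof needs two propositions. Fix a point in a space with two groups of variables $x$ and $y$. For an analytic function $f$, let $Hf$ be the bilinear form $\partial_x\partial_yf$ at that point. A bilinear form is called {\it simple} if it is a linear form in $x$ times a linear form in $y$.
\begin{prop}\label{prop:hess}
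Suppose that a computation starts from analytic functions $f_1,\ldots,f_m$ and performs $t$ non--affine operations. Then, there is a space $\Pi$ spanned by at most $2t$ simple forms such that every computed value $f$ has $Hf\in\Pi+\mathrm{span}\{Hf_1,\ldots,Hf_m\}$.
\end{prop}
\begin{proof}
If $f=\phi(a,b)$, then, with subscripts denoting partial derivatives of $\phi$:
\begin{align*}
Hf={}&\phi_1Ha+\phi_2Hb\\
&+\partial_xa\otimes(\phi_{11}\partial_ya+\phi_{12}\partial_yb)+\partial_xb\otimes(\phi_{21}\partial_ya+\phi_{22}\partial_yb).
\end{align*}
The last two terms are simple, and they vanish if $\phi$ is affine. Now use induction.
\end{proof}
The second proposition says that {\it any} $u$ independent linear combinations of the entries of a product are nearly as hard as a square block of $u$ entries. It is a form of the Young diagram argument in \cite{LM}, for which we give an elementary proof. We write $\langle Z,Z'\rangle=\sum_{i,j}Z_{ij}Z'_{ij}$.
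\begin{prop}\label{prop:young}
Let $W\subset\R^{m\times m}$ be a subspace of dimension $u\ge1$, and let $X,Y$ be variable matrices of sizes $m\times d$ and $d\times m$. If the forms $\langle Z,XY\rangle$, where $Z\in W$, all lie in the span of $t$ simple forms, then:
$$ t\ge\frac{M(\sqrt u,d,\sqrt u)}{1+\ln u}. $$
\end{prop}
\begin{proof}
Give the position $c=(i,j)$ the weight $w(c)=mi+j$. Call a set $\lambda$ of $u$ positions a {\it basis} for $W$ if the coordinates in $\lambda$ are linearly independent functions on $W$. The hypothesis is preserved when $W$ is replaced by $G_1WG_2$ with $G_1,G_2$ invertible, because this amounts to a linear change of $X$ and of $Y$. Among all these subspaces and all their bases, choose a pair of least total weight, and call it $(W,\lambda)$. The bases for $W$ are those of a matroid, and the weights are distinct. Hence, $\lambda$ is the {\it only} basis for $W$ of that total weight.

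We claim that $\lambda$ is a Young diagram, i.e.~it is closed under moving up or to the left. Suppose that $(i+1,j)\in\lambda$ and $(i,j)\notin\lambda$. Let $\lambda'$ be obtained by replacing the former position by the latter. In every matrix of $W$, add $\theta$ times row $i+1$ to row $i$. The determinant of the coordinates in $\lambda'$ becomes a polynomial in $\theta$. Its linear coefficient is a sum of determinants for $W$, one for each way of moving one position of $\lambda'$ from row $i$ down to row $i+1$. Each such move either repeats a position or gives a set with the same weight as $\lambda$. Exactly one move gives $\lambda$ itself, so exactly one term is non--zero. Thus, for some $\theta$, the lighter set $\lambda'$ is a basis for the transformed subspace, a contradiction. The same argument with columns completes the proof of the claim.

For $c\in\lambda$, let $Z^c\in W$ be the matrix that equals $1$ at $c$ and $0$ on the rest of $\lambda$. It vanishes at every position $c'$ lighter than $c$, for otherwise exchanging $c$ for $c'$ would give a lighter basis. Multiply row $i$ of $X$ by $\theta^{mi}$ and column $j$ of $Y$ by $\theta^j$. Simple forms remain simple, and $\theta^{-w(c)}\langle Z^c,XY\rangle$ becomes $(XY)_c+O(\theta)$. Hence, the family of entries $(XY)_c$, where $c\in\lambda$, has border rank at most $t$.

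Finally, let $a\times b$ be a rectangle of largest area contained in $\lambda$. Row $i$ of $\lambda$ has at most $ab/i$ positions, so $ab\le u\le ab(1+\ln u)$. By (F1) and (\ref{eq:M}):
$$ t\ge M(a,d,b)\ge M(\sqrt{ab},d,\sqrt{ab})\ge\frac{ab}u\,M(\sqrt u,d,\sqrt u), $$
which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Define the {\it surplus} at any moment as the number of writes minus the number of inspections so far. It moves from $0$ to $u$ in unit steps. Cut the run at the first moments when the surplus reaches $s,3s,5s,\ldots$, as far as these values are at most $u$. This gives $\lfloor(u+s)/(2s)\rfloor\ge u/(3s)$ complete segments. If there is more than one, then $s=S$.

Consider a segment that writes the positions in $E$ and performs $t$ non--affine operations. Its inputs $f_1,\ldots,f_m$ are the values it inspects and, unless it is the first segment, the $S$ initial register contents. In both cases, $|E|-m=s$.

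Apply Proposition \ref{prop:hess} with the groups of variables $X$ and $Y$. By Proposition \ref{prop:gen}, the value written at $c\in E$ is the function $(XY)_c$ near the given pair. Its mixed derivative is the bilinear form $(XY)_c$ itself. These $|E|$ forms are linearly independent, and modulo $\Pi$ they span at most $m$ dimensions. Therefore, an $s$--dimensional space of their linear combinations lies in $\Pi$. Proposition \ref{prop:young} now gives $2t\ge M(\sqrt s,r,\sqrt s)/(1+\ln s)$. It remains to sum over the segments.
\end{proof}

\noindent{\bf Remark.} The proofs of Theorems \ref{thm:mem} and \ref{thm:time} use only that the inspected values come from a countable family of analytic functions of $(X,Y)$. Thus, both theorems also hold if an inspection may return a dense linear measurement with rational coefficients, or an entry of $X$ or $Y$.

\subsection{Reconstruction in Factored Form}
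It is often enough to return two factors. The argument above does not apply then, as there may be more inspections than writes. We use instead the fact that inspections are linear in $A$.
\begin{thm}\label{thm:factor}
Let $A$ be a generic $n\times n$ matrix of rank $r<n$. Every run of a real machine that writes $U\in\R^{n\times r}$ and $V\in\R^{r\times n}$ with $UV=A$ performs at least $M(r,n-r,r)/(4+8\ln r)$ non--affine operations, regardless of its memory and of the number of entries it inspects.
\end{thm}
\begin{proof}
Let $T$ be the number of non--affine operations, and let $A=XY$. Choose invertible matrices $P,P'$ such that $X$ consists of the first $r$ columns of $P$, and $Y$ of the first $r$ rows of $P'$. By Proposition \ref{prop:gen}, the run is correct on both of the families
$$ P\begin{bmatrix}I_r+F&0\\ C&0\end{bmatrix}P',\qquad P\begin{bmatrix}I_r+F&C'\\ 0&0\end{bmatrix}P' $$
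for all small $F,C,C'$. Its outputs are analytic functions of the input matrix, and at $A$ they are $XG$ and $G^{-1}Y$ for some invertible $G$. Keeping $G$ fixed, write:
$$ P^{-1}UG^{-1}=\begin{bmatrix}U_1\\U_2\end{bmatrix},\qquad GV(P')^{-1}=\begin{bmatrix}V_1&V_2\end{bmatrix}. $$
These blocks are linear in the outputs, and $U_1=V_1=I_r$ at $A$. Let $\Psi(F)$ and $\Phi(F)$ be the derivatives of $U_1$ and $V_1$ in the direction $F$, which is common to the two families. From $U_1V_1=I_r+F$, we get $\Psi(F)+\Phi(F)=F$. Hence, one of the linear maps $\Psi,\Phi$ has rank at least $r^2/2$.

Suppose that it is $\Phi$, and let $W$ be its image. On the first family, $U_2=CV_1^{-1}$, whose mixed derivative in $(C,F)$ is $-C\Phi(F)$. The inspected values are affine in $(C,F)$, so their mixed derivatives vanish. By Proposition \ref{prop:hess}, the entries of $C\Phi(F)$ lie in the span of $2T$ simple forms. Restrict $F$ to a complement of the kernel of $\Phi$. It follows that the trilinear form
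$$ \langle D,CZ\rangle=\langle Z,C^TD\rangle,\qquad Z\in W,\quad C,D\in\R^{(n-r)\times r}, $$
is a sum of $2T$ products of linear forms in $Z$, $C$ and $D$. We may therefore apply Proposition \ref{prop:young} with $m=r$, $d=n-r$ and $r^2/2\le u\le r^2$. Together with (\ref{eq:M}), it gives $2T\ge M(r,n-r,r)/(2+4\ln r)$.

If $\Psi$ has rank at least $r^2/2$, then we use $V_2=U_1^{-1}C'$ on the second family and transpose.
\end{proof}

\section{The Tiled RBP Algorithm}\label{sec:alg}
We now show that the lower bounds can be met all at once. Fix $\rho\in[0,1)$ and $\kappa\in[0,1]$, and let $r=\lceil n^\rho\rceil$ and $k=\lfloor n^\kappa/4\rfloor$. Call a triple $(q,\sigma,\tau)$ {\it achievable} if, for every $\eta>0$, some randomized algorithm writes each real matrix in $\cA(n,r,k)$ with probability at least $2/3$, using $O(n^{q+\eta})$ inspections, $O(n^{\sigma+\eta})$ memory and $O(n^{\tau+\eta})$ steps. Here, an algorithm is a real machine that learns about $A$ only through its inspections.
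\begin{thm}\label{thm:region}
Let $q<2$ and $0\le\sigma\le2$. Then, $(q,\sigma,\tau)$ is achievable if and only if:
$$ q\ge\max\{1+\rho,\ 2-\kappa,\ 2+2\rho-\sigma\}\quad\mbox{and}\quad\tau\ge2-\sigma+\omega(\sigma/2,\rho,\sigma/2). $$
\end{thm}
The difficulty on the algorithmic side is that the memory may not hold even one column. The following algorithm finds a basis in memory $O(r^2)$. Whenever it divides indices into groups, the last group may be smaller.

\medskip
\noindent{\underline{\sc Tiled RBP Algorithm}}

\smallskip
\noindent\underline{Input}: A matrix $A\in\cA(n,r,k)$ and integers $b,h$ with $r\le b\le h\le n$.
\begin{enumerate}
\item \underline{Initialization}: Set $I=J=\emptyset$.
\item \underline{Basis Pursuit Step}: Make $\lceil\log_2n\rceil$ passes of the following form.
\begin{enumerate}
\item For each group $B$ of $r$ consecutive rows, draw $\ell$ independent uniform pairs $(j_t,\xi_t)\in\{1,\ldots,n\}\times\{1,\ldots,n^4\}$, one at a time. Accumulate $y_i=\sum_t\xi_tA_{ij_t}$ for $i\in B\cup I$. Flag each $i\in B$ with $y_i\ne A_{iJ}A_{IJ}^{-1}y_I$. Throughout the pass, use reservoir sampling to keep a uniform set $K$ of $4r$ flagged rows, or all of them if there are fewer.
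\item Scan the rows in $I\cup K$, reading $r$ columns at a time and retaining only a basis of the columns seen so far. Replace $(I,J)$ by the indices of a maximal non--singular sub--matrix in these rows, and store its inverse.
\end{enumerate}
\item \underline{Reconstruction}: For each group $B$ of $h$ consecutive rows, compute $A_{BJ}A_{IJ}^{-1}$, $r$ rows at a time, and store it. Then, for each group $C$ of $b$ consecutive columns, inspect $A_{IC}$ and write $(A_{BJ}A_{IJ}^{-1})A_{IC}$, computing it $b$ rows at a time.
\end{enumerate}

\subsection{Sampling Complexity of the Tiled RBP Algorithm}
\begin{prop}\label{prop:tiled}
For all $r$ and $k$, the tiled algorithm writes $A$ with probability $1-O(1/n)$. The number of its inspections is at most:
$$ \frac{n^2r}h+O\left(nr\log n+\frac{n^2\log^2n}{k+1}\right). $$
\end{prop}
\begin{proof}
Call a row {\it open} if it is not spanned by the rows in $I$. The difference tested in Step 2a is $\sum_t\xi_tR_{j_t}$, where $R$ is the residual of row $i$. By Proposition \ref{prop:res}, only open rows are flagged. An open row is missed only if all the $j_t$ avoid the support of $R$, or a non--zero linear form in the $\xi_t$ vanishes. Each event has probability at most $n^{-4}$. Thus, up to probability $O(n^{-3}\log n)$, we may analyze the process in which exactly the open rows are flagged.

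Suppose that a pass starts with $N$ open rows. If $N\le4r$, then none remains. Otherwise, note that among any $4r+1$ rows, at most $r$ lie outside the span of the others. By symmetry, a uniform open row outside $K$ remains open with probability at most $r/(4r+1)<1/4$. So each pass divides the expected number of open rows by at least four, and at the end this expectation is at most $1/n$. When no row is open, Step 3 writes $A$.

A pass makes $O(n\ell+nr)$ inspections, and Step 3 makes at most $nr+\lceil n/h\rceil nr$.
\end{proof}
\noindent{\bf Remark.} With $b=r$, the memory used is $hr+O(r^2)$. Hence, over $\R$, the conclusion of Theorem \ref{thm:sharp} also holds whenever $k\le n-r$, $r^2=o(S)$, $S\log n=o(nr)$ and $S\log^2n=o(kr^2)$.

\medskip
\noindent The dependence on $k$ is necessary, by the usual argument of hiding a sparse row.
\begin{prop}\label{prop:hide}
Let $k\le n/4$ and $r=o(n)$. An algorithm that identifies each matrix in $\cA(n,r,k)$ with probability at least $2/3$ from at most $Q$ inspections has $Q=\Omega(n^2/(k+1))$.
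\end{prop}
\begin{proof}
Let $A_0$ vanish outside its upper left $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ block, which is generic of rank $r-1$ (zero if $r=1$). The complementary diagonal block contains $N=\Omega(n^2/(k+1))$ disjoint horizontal strips of $k+1$ positions. Filling any one strip with ones gives a matrix in $\cA(n,r,k)$ when $n$ is large. Fix the coins. The first $Q$ inspections on $A_0$ meet at most $Q$ strips. The algorithm behaves identically on the matrices given by all other strips, so it is correct on at most one of them. Averaging over the coins gives $Q+1\ge2N/3$.
\end{proof}

\subsection{Implementation and Complexity Analysis}
\begin{proof}[Proof of Theorem \ref{thm:region}]
Suppose first that the inequalities hold. Then $\sigma>2\rho$, because $q<2$. We may therefore take $b=\lceil n^{\sigma/2}\rceil$ and $h=\lceil n^{\min\{1,\sigma-\rho\}}\rceil$. Proposition \ref{prop:tiled} gives the required number of inspections.

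Step 2 uses memory $O(r^2)$. In one pass, Step 2a takes $O(n\ell+nr)$ steps, and Step 2b takes $O(nr^{\omega-1+\eta})$ by (F3). The latter bound also covers all the products $A_{BJ}A_{IJ}^{-1}$ in Step 3, each of which occupies memory at most $hr=O(n^\sigma)$. There remain $O(n^2/b^2)$ products of shape at most $\langle b,r,b\rangle$. By (F2), they take memory $O(n^{\sigma+\eta})$ and a total of $O(n^{\tau_0+\eta})$ steps, where:
$$ \tau_0=2-\sigma+\omega(\sigma/2,\rho,\sigma/2)\ge2. $$
This dominates the other costs. Indeed, subadditivity gives $\omega\le\tau_0+1-\rho$, and hence $\tau_0\ge\omega-1+\rho\ge1+\rho(\omega-1)$.

Conversely, suppose that the triple is achievable. The algorithm has a correct run on every generic input. Theorem \ref{thm:mem} gives $q\ge1+\rho$, and Proposition \ref{prop:hide} gives $q\ge2-\kappa$. The third bound on $q$ follows from the first unless $\sigma<1+\rho$. In that case, $\sigma'=\max\{\sigma,2\rho\}<1+\rho$, so the subtracted term in Theorem \ref{thm:mem} is negligible for small $\eta$, and $q\ge2+2\rho-\sigma'$. Since $q<2$, we must have $\sigma'=\sigma$. Finally, for small $\eta$ and large $n$, Theorem \ref{thm:time} applies with $u\ge n^2/2$ and $S=\lceil n^{\sigma+2\eta}\rceil$. Letting $\eta\to0$ and using continuity, we obtain $\tau\ge\tau_0$.
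\end{proof}

For illustration, recent preprints give $\omega\le9/4$ \cite{OAI} and $\omega(1,1/2,1)=2$ (\cite[Theorem 1.2]{ABZ}; see also \cite{Uz}). The optimal time exponent is then $2$ as soon as $\sigma\ge4\rho$. As $\sigma$ decreases to $2\rho$, it tends to $2+\rho(\omega-2)\le2+\rho/4$. By comparison, the time bound in \cite{ZSY} has exponent at least $2+\rho$. None of our proofs depends on these preprints.

\begin{cor}
With $r,k$ as above and unlimited memory, the optimal time exponent for computing a rank factorization of each real matrix in $\cA(n,r,k)$ with probability at least $2/3$ is $\max\{2-\kappa,\omega(\rho,1,\rho)\}$. It is attained with $n^{\max\{1+\rho,2-\kappa\}+o(1)}$ inspections.
\end{cor}
\begin{proof}
The lower bound follows from Theorem \ref{thm:factor} and Proposition \ref{prop:hide}. For the upper bound, we use the algorithm of Cheung, Kwok and Lau \cite[Theorem 2.7]{CKL}. Given an $O(r)\times n$ matrix, it finds a column basis in $O((nr+r^{\omega+\eta})\log n)$ operations, with failure probability $O(n^{-1/3}\log n)$. Run Steps 1 and 2 with this algorithm in place of the scan in Step 2b. Then, write $U=A_{:J}$ and $V=A_{IJ}^{-1}A_{I:}$. The last product has exponent $\omega(\rho,1,\rho)$, which is at least $\max\{1+\rho,\rho\omega\}$.
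\end{proof}

\section{Conclusion}\label{sec:concl}
The tradeoff question of Zhu, So and Ye has different answers for memory and for time. Inspections substitute for memory according to the law $r^2/(r^2+S)$, whose leading constant we have established for sufficiently stable matrices. In real arithmetic and at the level of exponents, they do not substitute for time: among algorithms with a sampling exponent below two, the optimal time depends only on the rank and the memory.

Two questions remain. First, our bounds concern exact reconstruction, and it would be useful to have analogues for a prescribed numerical accuracy. Second, when fewer than $r^2$ entries are left uninspected, Theorem \ref{thm:time} does not account for the cost of solving a linear system of order $r$, and we do not know the optimal time in that range.

\end{document}
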